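# Near-Optimal Calibrated Recommendations with Sponsored Items in Time Single-Exponential in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated recommendation list trades the nonnegative quality scores of its items against the closeness of its class distribution to a target. For lists that must contain a given set of sponsored items, Yuan et al. (2025) obtain the approximation ratio $1/(2+\epsilon)$. We give a deterministic algorithm with ratio $1-\epsilon$. With $n$ items and $m$ classes, its running time is $(2/\epsilon)^{O(m)}2^{O(\epsilon^{-4})}$ times a fixed polynomial, which is polynomial for fixed $\epsilon$ and $m=O(\log n)$. Under Gap-ETH, deterministic algorithms need a factor $(1/\epsilon)^{\Omega(m)}$ for every sufficiently small fixed $\epsilon$. Under ETH, they cannot attain any constant ratio above $\alpha\approx0.773$ in time $2^{o(m)}$ times a polynomial. For unrestricted $m$ and fixed $\epsilon$, expected ratio $\alpha-\epsilon$ is attainable in polynomial time.

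## Introduction

A calibrated recommender tries to reproduce, within one list, the proportions in which a user consumes different classes of content (Steck 2018). A viewer who watches twice as many comedies as thrillers should see a similar mixture, with prominent positions counting for more. Commercial platforms must also show the items that advertisers have paid for.

Yuan et al. (2025) formalize this as the problem of calibrated recommendations with sponsored items (CRSI). They reduce it to submodular maximization over two matroids and obtain the ratio $1/(2+\epsilon)$. That reduction makes no use of the number of classes, although a catalog usually has far fewer genres than items. This leads to our question: *"How close to optimal can a sponsored list be, and how must the running time depend on the number of classes?"*

Let $\Lambda$ be the input length, and let
$$\alpha=\mathbb E\sqrt{\mathrm{Poisson}(1)}=e^{-1}\sum_{j\ge1}\frac{\sqrt j}{j!}=0.7731\ldots$$
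Our contributions are the following.

1. Our main result is a deterministic $(1-\epsilon)$-approximation for CRSI in time $(2/\epsilon)^{O(m)}2^{O(\epsilon^{-4})}\Lambda^{O(1)}$ (Theorem 1). The list length, position weights, nonnegative scores and sponsored set are arbitrary.

2. We show that deterministic algorithms need this dependence on $m$. Under Gap-ETH, the factor $(1/\epsilon)^{\Omega(m)}$ is unavoidable for small fixed $\epsilon$ (Theorem 2). Under the Exponential Time Hypothesis (ETH), no constant ratio above $\alpha$ is possible in time $2^{o(m)}\Lambda^{O(1)}$, or in polynomial time once $m$ may grow faster than $\log n$ (Theorem 3).

3. To show that $\alpha$ is the right threshold, we adapt known Poisson rounding techniques to CRSI. For fixed $\epsilon$ and any $m$, this gives expected ratio $\alpha-\epsilon$ in polynomial time (Theorem 4).

These results are theoretical. The dependence on $\epsilon$ is large, and we report no experiments.

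## Related Works

Three lines of research bear on our results.

**Calibrated Recommendation.** Steck (2018) introduced calibration. Kleinberg, Ryu, and Tardos (2023) treat decaying position weights without sponsored items. They obtain the ratio $1-1/e$, and $2/3$ when each item has one class and classes may be repeated freely. Yuan et al. (2025) add sponsored items. We keep the item-position pairs of these papers, and we follow Yuan et al. in enforcing sponsorship by a cap on the number of organic items.

**Sums of Concave Functions.** The constant $\alpha$ appears in the rounding results of Makarychev and Sviridenko (2014). Barman, Fawzi, and Fermé (2021) prove that it is the NP-hardness threshold for square-root coverage. The concave Poisson relaxation behind Theorem 4 comes from Dughmi, Roughgarden, and Yan (2011). Theorem 3 uses the gadget of Feige (1998) in a parameterized setting, as do Cohen-Addad et al. (2019) and Manurangsi (2020), while keeping the number of classes logarithmic in the alphabet size.

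**Optimization with Several Linear Criteria.** Matchings with a constant number of objectives admit approximation schemes in which the exponent of $n$ grows with that number (Papadimitriou and Yannakakis 2000; Grandoni et al. 2014). When $m$ constraints may be slightly violated, Brinkop et al. (2026) solve integer programs in time $2^{(m/\epsilon)^{O(m)}}\Lambda^{O(1)}$, and Bringmann, Kulik, and Węgrzycki (2026) solve knapsack in time $n(\log n/\epsilon)^{O(m)}$. None of these bounds is polynomial for $m=\Theta(\log n)$. Armbruster et al. (2026) add logarithmically many budget constraints to dynamic programs.

The closest technique to ours is that of Bamas, Li, and Rohwedder (2025). They unfold a dynamic program into a recursive linear program and round it, violating packing constraints by polylogarithmic or small polynomial factors. We use the same kind of unfolding, but confine each partial sum to a cube whose side shrinks geometrically with depth. A suitable rate makes both the variance and the logarithm of the number of cubes summable over all depths.

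## Preliminaries and Problem Statement

We write $[i]=\{1,\dots,i\}$. The *mass* of a nonnegative vector is its $\ell_1$ norm. All input numbers are rational. Table 1 lists the main symbols.

| Notation | Description |
|---|---|
| $\mathcal I$, $\mathcal I^s$ | The $n$ items, and the sponsored ones |
| $\mathcal G$ | The $m$ classes |
| $p$, $q_i$ | Target distribution, and class distribution of item $i$ |
| $s_i$, $w_j$ | Score of item $i$, and weight of position $j$ |
| $N$, $\delta=1/N$ | Accuracy parameters, with $N\ge2$ an integer |
| $d=m+1$ | Dimension of the contribution vectors |

Table 1: Main symbols

### Problem Formulation

Let $|\mathcal I^s|\le k\le n$. The set $\Pi$ consists of the lists $\pi=(\pi_1,\dots,\pi_k)$ of distinct items that contain all of $\mathcal I^s$. Items outside $\mathcal I^s$ are *organic*. We are given scores $s_i\ge0$, weights $w_j\ge0$ summing to one, and $\lambda\in[0,1]$. A list induces the distribution $q(\pi)=\sum_jw_jq_{\pi_j}$. The CRSI problem is

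**P.0** $\quad\displaystyle\max_{\pi\in\Pi}\ z(\pi)=(1-\lambda)\sum_{j\in[k]}s_{\pi_j}+\lambda\sum_{g\in\mathcal G}\sqrt{p(g)\,q(\pi)(g)}.$

Let $\pi^*$ be an optimal list. After renaming positions, $w_1\ge\dots\ge w_k$.

## Approximation Algorithms

The algorithm has three phases. The first replaces **P.0** by a selection problem with a Lipschitz objective. The second approximates the few large contributions to an optimal solution. The third adds the small contributions by linear programming.

### Phase 1: Transformation to a Selection Problem

**Blocks.** Let $j_0=0$ and $j_t=\min\{k,\ j_{t-1}+1+\lfloor j_{t-1}/N\rfloor\}$, stopping when $j_B=k$. *Block* $t$ consists of positions $j_{t-1}+1,\dots,j_t$. By induction,
$$j_t-j_{t-1}\ \ge\ \delta(j_{t-1}+1)\ \ge\ \delta(1+\delta)^{t-1}\qquad(t<B).\tag{1}$$
Hence $B=O(N\log(n+1))$.

There are $B+1$ *resources*. Each block is a resource with capacity equal to its size, and the organic resource has capacity $k-|\mathcal I^s|$. An *option* $o=(i,t)$ uses one unit of block $t$ and, if $i$ is organic, one unit of the organic resource. A *selection* is a set of options with distinct items. It is *feasible* if it respects all capacities.

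For $o=(i,t)$, define $a(o)\in\mathbb Q^d_{\ge0}$ by
$$a_0(o)=(1-\lambda)s_i,\qquad a_g(o)=\lambda^2p(g)\,w_{j_t}\,q_i(g)\quad(g\in\mathcal G).$$
Put $a(S)=\sum_{o\in S}a(o)$ and
$$f(S)=a_0(S)+\sum_{g\in\mathcal G}\sqrt{a_g(S)}.$$
Let $S^*$ be a feasible selection of maximum value $f^*$.

**Lemma 1** *If a random subset $S'$ of $S$ contains each option with probability at least $\theta$, then $\mathbb Ef(S')\ge\theta f(S)$.*

*Proof:* Whenever $a_g(S)>0$, we have $\sqrt{a_g(S')}\ge a_g(S')/\sqrt{a_g(S)}$. Take expectations. □

**Lemma 2** *Every feasible selection $S$ can be converted in polynomial time to a list $\pi\in\Pi$ with $z(\pi)\ge f(S)$. Moreover, $f^*\ge(1-\delta)z(\pi^*)$.*

*Proof:* Give each item of $S$ its own position in its block $t$. This position has weight at least $w_{j_t}$. Since $S$ has at most $k-|\mathcal I^s|$ organic items, the missing sponsored items fit in the empty positions. Fill the rest arbitrarily.

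For the second claim, empty the positions of $\pi^*$ in a uniformly random residue class modulo $N$. By the argument of Lemma 1, some class leaves utility at least $(1-\delta)z(\pi^*)$. Now close the gaps. A surviving item moves from position $j$ to a position $j'\le j-\lfloor j/N\rfloor$. If $j'$ lies in block $t$, then
$$j_t\le j_{t-1}+1+\lfloor j_{t-1}/N\rfloor\le j'+\lfloor j/N\rfloor\le j.$$
Thus $w_{j_t}\ge w_j$, and the survivors form a feasible selection of the required value. □

If $f^*=0$, every list is optimal, so assume $f^*>0$.

**A Lipschitz objective.** To *guess* a quantity means to try all its possible values. Guess a power of two $U$ with $2f^*\le U<4f^*$. There are $\Lambda^{O(1)}$ candidates.

Let $v_g=\sqrt{a_g(S^*)}/U$, and guess the values $r_g$ obtained by rounding each $v_g$ down to a multiple of $\delta/m$. Since $\sum_gr_g\le1$, there are at most $\binom{m+mN}{m}=N^{O(m)}$ candidates. Define
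$$b_0(o)=\frac{a_0(o)}U,\qquad b_g(o)=\frac{a_g(o)}{U^2r_g},\qquad\psi(y)=y_0+\sum_{g\in\mathcal G}\min\{r_g,y_g\},$$
with $b_g(o)=0$ if $r_g=0$. The function $\psi$ is concave and 1-Lipschitz in $\ell_1$. The mass of an option or a selection will mean the mass of $b(o)$ or of $b(S)=\sum_{o\in S}b(o)$.

**Lemma 3** *For every guess and every selection $S$, we have $f(S)\ge U\psi(b(S))$. For the correct guess, $S^*$ has mass at most 1 and $\psi(b(S^*))\ge f^*/U-\delta$.*

*Proof:* If $r_g>0$, then $\sqrt{a_g(S)}/U=\sqrt{r_gb_g(S)}\ge\min\{r_g,b_g(S)\}$. This gives the first claim.

For the correct guess, $r_g>0$ implies $r_g\le v_g\le2r_g$, so $b_g(S^*)=v_g^2/r_g\in[r_g,2v_g]$. The mass of $S^*$ is therefore at most $2f^*/U\le1$. Each class contributes $r_g\ge v_g-\delta/m$ to $\psi(b(S^*))$. □

**Heavy and light options.** Consider the thresholds $\tau_h=\delta2^{-h}/(d+B+1)$ for $0\le h<N$. The thresholds below any given mass sum to at most twice that mass. Hence
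$$\sum_h\tau_h\cdot|\{o\in S^*:\|b(o)\|_1>\tau_h\}|\le2.$$
Guess a threshold $\tau$ whose term is at most $2\delta$. Call an option *heavy* if its mass exceeds $\tau$, and *light* otherwise. The heavy part $H^*$ of $S^*$ satisfies
$$|H^*|\le K:=2\delta/\tau\le2^N(d+B+1).\tag{2}$$

### Phase 2: Approximating the Heavy Options

The *profile* of a selection is the vector that records its cardinality and its usage of each resource of capacity below $K$. By (1), it has $D=O(N\log(NK))$ entries. We consider only profiles with entries in $\{0,\dots,K\}$, of which there are $Q=(K+1)^D$. Any selection with the same profile as $H^*$ is feasible, because it has at most $K$ options.

This phase establishes the following lemma.

**Lemma 4** *In time $N^{O(d)}2^{O(N^4)}\Lambda^{O(1)}$ we can compute a family $\mathcal H$ of selections with the following property. For every selection $H$ of at most $K$ heavy options and of mass at most 1, some $H'\in\mathcal H$ has the same profile as $H$ and satisfies $\|b(H')-b(H)\|_1\le7\delta$.*

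**Buckets.** We use the hashing argument of Fredman, Komlós, and Szemerédi (1984). Number the items $1,\dots,n$. The product of the positive differences between items of $H$ is at most $n^{K^2}$, so it has at most $K^2\log_2n$ prime factors. Thus the items of $H$ are distinct modulo one of the first $\lfloor K^2\log_2n\rfloor+1$ primes. Guess this prime $\nu$, and put each heavy option $(i,t)$ in *bucket* $i\bmod\nu$.

Let $J$ be a possibly empty interval of buckets and $c$ a profile. A *$(J,c)$-selection* is a set of heavy options with profile $c$ that takes at most one option from each bucket in $J$ and none from other buckets. Its items are automatically distinct.

**Cubes.** For $\ell\ge0$ let $\eta_\ell=(\delta^2/d)(2/3)^\ell$. An *$\ell$-cube* is a set $\eta_\ell(x+[0,1]^d)$ with $x\in\mathbb Z^d_{\ge0}$ and $\|x\|_1\le d(3/4)^\ell$. Rounding down shows that every nonnegative vector of mass at most $\delta^22^{-\ell}$ lies in an $\ell$-cube.

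Let $\Gamma_\ell$ be the number of $\ell$-cubes. With $\theta=(3/4)^\ell$ and $\zeta=\theta/(1+\theta)$, the inequality $\ln(1+y)\le\sqrt y$ gives
$$\Gamma_\ell\le\sum_{x\in\mathbb Z^d_{\ge0}}\zeta^{\|x\|_1-d\theta}=(1+1/\theta)^{d\theta}(1+\theta)^d\le e^{2d\sqrt\theta}.$$
Since $\sum_\ell(3/4)^{\ell/2}<7.5$, we get
$$\prod_{\ell\ge0}\Gamma_\ell\le e^{15d}.\tag{3}$$

**Polytopes.** Let $L=\lceil\log_2(1/\tau)\rceil$. For a bucket $\beta$, a profile $c$ and a cube $C$, let $A(\beta,c,C)$ be the convex hull of the vectors $b(o)\in C$ for which $o$ is in bucket $\beta$ and $\{o\}$ has profile $c$.

For $\ell=L,L-1,\dots,0$ and each $\ell$-cube $C$, define $P_\ell(J,c,C)$ as the convex hull of the following *pieces*.

- If $c=0$, the set $C\cap\{0\}$ is a piece.
- If $\ell<L$, so is every set
$$C\cap\big(P_{\ell+1}(J_1,c_1,C_1)+A(\beta,c_0,C_0)+P_{\ell+1}(J_2,c_2,C_2)\big).\tag{4}$$
Here $\beta\in J$, the intervals $J_1,J_2$ are the parts of $J$ before and after $\beta$, and $c=c_0+c_1+c_2$. Further, $C_0$ is an $\ell$-cube and $C_1,C_2$ are $(\ell+1)$-cubes.

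The next lemma shows that these polytopes capture every selection of small mass, have short descriptions, and can be rounded.

**Lemma 5**

*(a) If $S$ is a $(J,c)$-selection of mass at most $\delta^22^{-\ell}$ and $b(S)$ lies in the $\ell$-cube $C$, then $b(S)\in P_\ell(J,c,C)$.*

*(b) Each $P_0(J,c,C)$ is a projection of a polytope whose linear description can be computed in time $2^{O(d)}(2\nu Q)^{O(L)}\Lambda^{O(1)}$.*

*(c) Given rational vectors $y\in P_0(J,c,C)$ and $u$, we can compute a $(J,c)$-selection $S$ with*
$$\|u+b(S)-y\|_2^2\le\|u\|_2^2+18\delta^4/d.$$
*The time is polynomial in the bound of (b) and the encoding lengths of $y$ and $u$.*

*Proof:* (a) We use downward induction on $\ell$. The claim is immediate for $S=\emptyset$. Otherwise $S$ has mass above $\tau\ge2^{-L}$, so $\ell<L$. Order $S$ by bucket, and let $o$ be the first option at which the cumulative mass reaches half the total. The options before $o$ have total mass at most $\delta^22^{-\ell-1}$, and so do those after $o$. Choose cubes containing the vectors of these three parts. By induction, $b(S)$ lies in the corresponding piece (4).

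(b) Sums and intersections are described by concatenating linear systems. Empty pieces are detected by linear programming and discarded. For convex hulls we use the formulation of Balas (1998): the hull of nonempty polytopes $\{x:M_hx\le e_h\}$ consists of the sums $\sum_hx_h$ with
$$M_hx_h\le\mu_he_h,\qquad\mu_h\ge0,\qquad\textstyle\sum_h\mu_h=1.$$
For projected polytopes, one sums the projections of the $x_h$.

If $\sigma_\ell$ bounds the number of variables and constraints at level $\ell$, then $\sigma_L=O(d)$ and
$$\sigma_\ell\le(1+\nu Q^3\Gamma_\ell\Gamma_{\ell+1}^2)\cdot O(\sigma_{\ell+1}+nB+d).$$
The claim follows from (3).

(c) We use the step behind Maurey's approximate Carathéodory argument. Suppose $y$ is a convex combination, with positive coefficients, of points in one $\ell$-cube. One of these points, $y'$, satisfies $\langle u,y'-y\rangle\le0$. Therefore
$$\|u+y'-y\|_2^2\le\|u\|_2^2+d\eta_\ell^2.\tag{5}$$

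Lift the given point to a solution of the system in (b). After rescaling by the multipliers $\mu_h$, this one solution supplies every decomposition used below. We maintain an error vector, initially $u$. Whenever a point $y$ is replaced by $y'$, we add $y'-y$ to the error.

To round a point of $P_\ell(J,c,C)$, first use (5) to replace it by a point $y'$ of one piece. If the piece is of the first kind, return $\emptyset$. Otherwise write $y'=y_1+y_0+y_2$ as in (4). Use (5) again to replace $y_0$ by one of the vectors $b(o)$ defining $A(\beta,c_0,C_0)$. Then round $y_1$ and $y_2$ recursively, one after the other. Together with $o$, the two results form a $(J,c)$-selection.

There are at most $2^\ell$ calls at level $\ell$, and each applies (5) at most twice. The squared error thus grows by at most
$$\sum_{\ell\ge0}2^{\ell+1}d\eta_\ell^2=\frac{2\delta^4}{d}\sum_{\ell\ge0}(8/9)^\ell=\frac{18\delta^4}d.\qquad\square$$

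**Remark** The rate $2/3$ in $\eta_\ell$ could be replaced by any number in $(1/2,1/\sqrt2)$. A rate above $1/2$ keeps the product (3) single-exponential. A rate below $1/\sqrt2$ makes the last series converge.

*Proof of Lemma 4:* Let $T=2N^2$ and $\xi=\delta/(dT)$. A *corner* is a vector $x\in\mathbb Z^d_{\ge0}$ with $\|x\|_1\le1/\xi=2dN^3$. There are $N^{O(d)}$ corners.

For nonempty $J$, call $(J,c,x)$ a *tile* if $\xi(x+[0,1]^d)$ contains a point that either lies in some $P_0(J,c,C)$ or equals $b(o)$ for a $(J,c)$-selection $\{o\}$. Find all tiles by linear programming, and store one such *witness* point for each.

For every profile $c$ and corner $x$, look for at most $T$ tiles whose intervals partition the buckets, whose profiles sum to $c$, and whose corners sum to $x$. A dynamic program finds such a sequence whenever one exists. Its state consists of the number of buckets covered, the number of tiles used, and the two partial sums.

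For each sequence found, round its witnesses in order by Lemma 5(c), starting from $u=0$ and carrying the error forward. A witness $b(o)$ needs no rounding. The union $H'$ is a selection with profile $c$, and we add it to $\mathcal H$. If $Y$ is the sum of the witnesses, then
$$\|b(H')-Y\|_1\le\sqrt d\cdot\sqrt{18T\delta^4/d}=6\delta.\tag{6}$$

Now consider $H$ and the correct prime. Scan the buckets, extending an interval until the next bucket would raise the mass of $H$ in it above $\delta^2$. At that point close the interval, make this bucket an interval by itself, and start a new one. Each such event uses more than $\delta^2$ of the mass of $H$, so we obtain at most $T$ nonempty intervals.

The part $H_J$ of $H$ in an interval $J$ is a single option or has mass at most $\delta^2$. By Lemma 5(a), it gives a tile with corner $\lfloor b(H_J)/\xi\rfloor$. These corners sum to a corner $x$, so the dynamic program finds a sequence for $x$ and the profile of $H$. Both $b(H)$ and that sequence's sum $Y$ lie in $\xi x+[0,T\xi]^d$. Hence $\|Y-b(H)\|_1\le dT\xi=\delta$, and (6) gives the bound $7\delta$.

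The running time is $N^{O(d)}(2\nu Q)^{O(L)}\Lambda^{O(1)}$. Put $X=N+\log d+\log\log(n+3)$. By (2), each of $\log K$, $L$ and $\log\nu$ is $O(X)$, and $D=O(X^2)$. Thus $(2\nu Q)^{O(L)}=2^{O(X^4)}$. Finally, $X^4=O(N^4+d+\log n)$. □

### Phase 3: Completion to a Feasible Recommendation List

For each feasible $H'\in\mathcal H$ we solve a linear program. It has a variable $x_o\ge0$ for every light option whose item does not occur in $H'$.

**P.1** $\quad\max\ \psi\big(b(H')+\sum_ox_ob(o)\big)$

subject to:

- For each item, the variables of its options sum to at most 1.
- For each resource, the variables of the options using it sum to at most the capacity left by $H'$.

**Lemma 6** *We can compute, in time polynomial in the size of **P.1**, a feasible selection $S\supseteq H'$ such that $\psi(b(S))$ is at least the optimum of **P.1** minus $\delta$.*

*Proof:* We count basic variables as in Lenstra, Shmoys, and Tardos (1990). Add $d$ equations fixing $\sum_ox_ob(o)$ to its value at an optimal solution. Introduce slack variables and take a basic feasible solution.

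If there are $n'$ item equations, at most $n'+B+1+d$ variables are positive. The item equations have disjoint sets of variables, and each contains a positive one. So at most $d+B+1$ items have two or more positive variables, and every other item is integral. Discard the fractional items, and add the remaining chosen options to $H'$. The discarded mass is at most $(d+B+1)\tau\le\delta$. □

**Algorithm 1: Approximation Scheme for CRSI**

Input: an instance of **P.0** and $\epsilon\in(0,1)$. Output: a list $\pi\in\Pi$.

1. Set $N=\lceil61/\epsilon\rceil$, and form the blocks and options.
2. For each guess of $U$, $r$ and $\tau$, compute $\mathcal H$ by Lemma 4.
3. Extend each feasible $H'\in\mathcal H$ to a selection $S$ by Lemma 6.
4. Over all guesses, keep the selection with the largest $U\psi(b(S))$.
5. Convert it to a list $\pi$ by Lemma 2.

### Performance Analysis

We can now prove the main result.

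**Theorem 1** *For every $\epsilon\in(0,1)$, Algorithm 1 deterministically returns a list $\pi\in\Pi$ with $z(\pi)\ge(1-\epsilon)z(\pi^*)$. Its running time is $(2/\epsilon)^{O(m)}\,2^{O(\epsilon^{-4})}\,\Lambda^{O(1)}$, where all hidden constants are absolute. In particular, it is polynomial for fixed $\epsilon$ and $m=O(\log n)$.*

*Proof:* There are $N^{O(m)}\Lambda^{O(1)}$ guesses, so the time bound follows from Lemmas 4 and 6.

Fix the correct guess. Lemma 4 gives a feasible $H'\in\mathcal H$ with $|H'|\le K$ and $\|b(H')-b(H^*)\|_1\le7\delta$. We make the light part $S^*\setminus H^*$ compatible with $H'$ in two steps.

First, delete the at most $K$ light options whose items occur in $H'$. Adding $H'$ then exceeds the capacities by at most $2K$ in total, since an option uses at most two resources. Second, while some resource is overloaded, delete a light option that uses it. Such an option exists because $H'$ is feasible, and each deletion reduces the total excess.

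The deleted mass is at most $3K\tau=6\delta$, and the remaining light options form a solution of **P.1**. By Lemmas 3 and 6, the selection $S$ built from $H'$ satisfies
$$\psi(b(S))\ge\psi(b(S^*))-7\delta-6\delta-\delta\ge f^*/U-15\delta.$$
As $U<4f^*$, we get $U\psi(b(S))\ge(1-60\delta)f^*$. The selection kept in step 4 scores at least as much. Lemmas 2 and 3 now give
$$z(\pi)\ge(1-60\delta)(1-\delta)z(\pi^*)\ge(1-\epsilon)z(\pi^*).\qquad\square$$

## Lower Bounds

Both lower bounds hold already for $\lambda=1$, equal position weights and no sponsored items. They are proved in the appendix. The first matches the factor $(2/\epsilon)^{O(m)}$ in Theorem 1 up to the constant in the exponent.

**Theorem 2** *Assume Gap-ETH. There are constants $c,\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0)$, no deterministic algorithm achieves ratio $1-\epsilon$ for **P.0** in time $(1/\epsilon)^{cm}\Lambda^{O(1)}$.*

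The second shows that the exponential dependence already arises just above $\alpha$. Throughout, $o(m)$ means $m/\iota(m)$ for a computable, nondecreasing, unbounded function $\iota$.

**Theorem 3** *Assume ETH, and fix $\epsilon>0$ and such a function $\iota$. No deterministic algorithm achieves ratio $\alpha+\epsilon$ for **P.0** in time $2^{m/\iota(m)}\Lambda^{O(1)}$. Nor does one achieve it in polynomial time on the instances with $m\le\iota(n)\log n$.*

## Extension: Arbitrarily Many Classes

When $m$ is large, the blocks of Phase 1 can be combined with Poisson rounding. The proof is in the appendix.

**Theorem 4** *For every fixed $\epsilon>0$, a randomized polynomial-time algorithm always returns a list $\pi\in\Pi$, and $\mathbb Ez(\pi)\ge(\alpha-\epsilon)z(\pi^*)$. The degree of the polynomial depends on $\epsilon$.*

## Conclusion

CRSI can be approximated arbitrarily well in time single-exponential in the number of classes. Constant ratios below $\alpha$ are attainable in randomized polynomial time, while under ETH those above $\alpha$ are not attainable deterministically in time subexponential in $m$. We leave two questions open.

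1. Can the factor $2^{O(\epsilon^{-4})}$ be removed from Theorem 1?
2. Does the theorem survive when each advertiser restricts the positions of its item? Lemma 2 needs sponsored items to be freely placeable.

## Appendix

Symbols introduced in each proof are local to it.

### Proof of Theorem 2

We use Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) in its standard bounded-occurrence form. It provides constants $c_0,\gamma>0$ and $\Delta\ge1$ with the following property. For 3-CNF formulas on $v$ variables, each occurring in at most $\Delta$ clauses, no $O(2^{c_0v})$-time algorithm distinguishes satisfiable formulas from those in which every assignment falsifies at least $\gamma v$ clauses.

**Equations.** Add two auxiliary variables per clause, for a total of $k\le(2\Delta+1)v$ variables. The items are the $2k$ literals. On the indicator vector $x$ of a set of items, impose at most $2k$ equations:

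- The two literals of each variable sum to 1.
- The literals of each clause and the positive literals of its two auxiliary variables sum to 3.

A satisfiable formula gives a solution with exactly $k$ items. Conversely, given any $x$, set a variable to true when its positive literal is chosen. For each falsified clause, either its own equation fails or that of one of its variables does. In the negative case, every $x$ therefore violates at least $\gamma v/\Delta$ equations.

**Classes.** Split the equations into groups of $t$, with one group possibly smaller. As in the usual reduction to Subset Sum, combine group $g$ with multipliers $1,6,\dots,6^{t-1}$ into one equation $(Mx)_g=y_g$. Each original side lies in $\{0,\dots,5\}$. Hence both combined sides are integers in $[0,6^t)$, and they agree exactly when all equations of the group hold.

Let $R=(\Delta+1)6^t$. Then $\sum_gM_{gi}\le R$ for each item $i$, and $\sum_gy_g\le kR$. Create one class per group, with
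$$q_i(g)=M_{gi}/R,\qquad p(g)=y_g/(kR).$$
One further class takes the remaining probability of each distribution. Set $w_j=1/k$ and $\lambda=1$.

If the formula is satisfiable, some list has $q(\pi)=p$ and $z(\pi)=1$. In the negative case, at least $\gamma v/(\Delta t)$ groups fail. Each has $(\sqrt{(Mx)_g}-\sqrt{y_g})^2\ge1/(4\cdot6^t)$. Thus every list satisfies
$$1-z(\pi)=\frac12\sum_g\Big(\sqrt{p(g)}-\sqrt{q(\pi)(g)}\Big)^2\ge\frac{\gamma v}{8\Delta t\,6^tkR}\ge c_172^{-t},$$
where $c_1>0$ depends only on $\gamma$ and $\Delta$.

Take the largest $t$ with $c_172^{-t}\ge2\epsilon$. A $(1-\epsilon)$-approximation then distinguishes the two cases. For small $\epsilon$ we have $t=\Omega(\log(1/\epsilon))$ and $m\le2k/t+2$. So, for fixed $\epsilon$ and large $v$, the assumed running time is $2^{O(cv)}v^{O(1)}$. This contradicts Gap-ETH when $c$ is small enough. □

### Proof of Theorem 3

A *projection game* is a bipartite graph with $\kappa$ edges, no isolated vertices, and all left vertices of equal degree. Each edge $av$ carries a map $\phi_{av}:\Sigma\to\Sigma$. A labeling $\sigma$ satisfies the edge if $\phi_{av}(\sigma_a)=\sigma_v$.

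We use the following fact. Under ETH, for every fixed $\gamma>0$ and computable $F$, no algorithm with running time $F(\kappa)|\Sigma|^{O(1)}$ distinguishes satisfiable games from those in which every labeling satisfies at most a $\gamma$ fraction of the edges. Guruswami et al. (2024) prove this for binary constraint systems with some constant gap. The stated form follows by passing to the constraint-variable game and applying the alphabet-independent parallel repetition theorem of Rao (2011).

**Construction.** Choose an integer $h$ with $\mathbb E\sqrt{\mathrm{Bin}(h,1/h)}\le\alpha+\epsilon/3$. Then choose an integer $\ell$ and $\gamma>0$ with
$$h/\ell+2h^2\ell^2\gamma\le(\epsilon/3)^2.$$
The greedy Gilbert–Varshamov construction gives, in time $|\Sigma|^{O(1)}$, a code $E:\Sigma\to[R]^t$ whose distinct words agree in at most a $\gamma$ fraction of places. Here $R$ is a constant and $t=\Theta(\log|\Sigma|)$.

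Let $k$ be the number of left vertices. The items are the pairs $(a,\sigma)$ of a left vertex and a label. A class is an outcome $g=(v,a_1,\dots,a_h,u,\theta)$ of the following experiment, and $p(g)$ is its probability:

- $v$ is the right endpoint of a uniformly random edge.
- $a_1,\dots,a_h$ are independent uniform neighbors of $v$.
- $u\in[t]$ and $\theta:[R]\to[h]$ are uniform and independent of the rest.

The *symbol* of a pair $(j,\sigma)$ is $E(\phi_{a_jv}(\sigma))_u$. For $i=(a,\sigma)$, let $c_i(g)$ count the indices $j$ such that $a_j=a$ and $\theta$ maps the symbol of $(j,\sigma)$ to $j$.

Each $a_j$ is a uniform left vertex, so $\mathbb Ec_i=1/k$. Hence $q_i(g)=k\,p(g)c_i(g)$ is a distribution. With $w_j=1/k$ and $\lambda=1$,
$$z(\pi)=\mathbb E\sqrt X,\qquad X=\sum_{i\in\pi}c_i(g),\qquad\mathbb EX=1.$$
A satisfying labeling gives a list with $X\equiv1$, so $z(\pi)=1$.

**Soundness.** Suppose no labeling satisfies more than a $\gamma$ fraction of the edges. Fix a list, and let $L_a$ be its set of labels at $a$. Then $\mathbb E|L_{a_j}|=1$. Call $(v,a_1,\dots,a_h,u)$ *bad* if some $|L_{a_j}|>\ell$, or if two pairs $(j,\sigma)$ and $(j',\sigma')$ with $j\ne j'$, $\sigma\in L_{a_j}$ and $\sigma'\in L_{a_{j'}}$ have the same symbol. The first event has probability at most $h/\ell$.

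Fix $j\ne j'$. Let $\rho$ be the probability that both label sets have size at most $\ell$ and contain labels with equal projections to $v$. Label each left vertex by a random member of its set. Independently, label each right vertex by projecting a random member of a random neighbor's set. Use arbitrary labels for empty sets. This satisfies an expected fraction at least $\rho/\ell^2$ of the edges, so $\rho\le\ell^2\gamma$.

If both sets have size at most $\ell$ and share no projection, their symbols collide with probability at most $\ell^2\gamma$ over $u$. Altogether, $\Pr[\text{bad}]\le(\epsilon/3)^2$. By Cauchy–Schwarz, bad outcomes contribute at most $\epsilon/3$ to $\mathbb E\sqrt X$.

Condition on an outcome that is not bad. Each symbol that occurs belongs to a single index $j$. So $X$ is a sum of independent Bernoulli$(1/h)$ variables, one per symbol, with integer multiplicities totaling $W=\sum_j|L_{a_j}|$. By concavity, replacing a variable of multiplicity $\mu$ by $\mu$ independent copies cannot decrease $\mathbb E\sqrt X$. The conditional expectation is thus at most $\varphi(W):=\mathbb E\sqrt{\mathrm{Bin}(W,1/h)}$.

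The increments of $\varphi$ decrease, and $\mathbb EW=h$. Jensen's inequality gives
$$z(\pi)\le\varphi(h)+\epsilon/3\le\alpha+2\epsilon/3.$$
An $(\alpha+\epsilon)$-approximation therefore decides the game.

**Size.** We have $n\ge|\Sigma|$, $t\le m=O(\kappa^{h+1}\log|\Sigma|)$ and $\Lambda=(\kappa|\Sigma|)^{O(1)}$. If $|\Sigma|$ exceeds a suitable computable function of $\kappa$, then $m/\iota(m)\le\log|\Sigma|$ and $m\le\iota(n)\log n$. Either assumed algorithm then decides the game in time $(\kappa|\Sigma|)^{O(1)}$. For smaller alphabets, exhaustive search takes time bounded by a computable function of $\kappa$. This contradicts ETH. □

### Proof of Theorem 4

We use the blocks, options and function $f$ of Phase 1, and assume $f^*>0$.

Call a resource *scarce* if its capacity is below $N^4$. By (1), there are $O(N\log N)$ scarce resources, so $O(N^6)$ options of $S^*$ use them. Guess these options. Let $\mathcal X$ be the polytope of vectors $x\ge0$, indexed by options, that satisfy the item and capacity constraints and agree with the guess on every option using a scarce resource.

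**Relaxation.** For independent $Y_o\sim\mathrm{Poisson}(x_o)$, let
$$\Phi(x)=\sum_ox_oa_0(o)+\sum_g\mathbb E\sqrt{\textstyle\sum_oa_g(o)Y_o}.$$
By concavity, $\sqrt{\sum_oc_oY_o}\ge\sum_oc_o\sqrt{Y_o}$ for any probability vector $c$. Taking $c_o=a_g(o)/a_g(S^*)$ for each class with $a_g(S^*)>0$ gives $\Phi(\mathbf 1_{S^*})\ge\alpha f^*$.

With $d\mu(u)=u^{-3/2}du/(2\sqrt\pi)$, we have
$$\sqrt y=\int_0^\infty(1-e^{-uy})\,d\mu(u).\tag{7}$$
The term of class $g$ in $\Phi$ therefore equals
$$\int_0^\infty\Big(1-\exp\Big(-\sum_ox_o\big(1-e^{-ua_g(o)}\big)\Big)\Big)\,d\mu(u).$$
The integrand is concave in $x$, nondecreasing in $u$, and at most $\min\{1,u\sum_oa_g(o)\}$. Taking the lower sum on a geometric grid of ratio $1+\delta$ loses a factor of at most $\sqrt{1+\delta}$. Truncating the grid to $|\log u|\le(N\Lambda)^{O(1)}$ loses at most $\delta f^*$ in total.

The result is an explicit concave function with polynomially many terms. The ellipsoid method maximizes it over $\mathcal X$ to within $\delta f^*$. For the correct guess, we obtain $x\in\mathcal X$ with $\Phi(x)\ge(\alpha-3\delta)f^*$.

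**Rounding.** Each item independently picks at most one of its options, choosing $o$ with probability $x_o$. For the resulting selection $S$,
$$\mathbb Ee^{-ua_g(S)}=\prod_i\Big(1-\sum_{o\text{ of }i}x_o\big(1-e^{-ua_g(o)}\big)\Big)\le\exp\Big(-\sum_ox_o\big(1-e^{-ua_g(o)}\big)\Big).$$
By (7), $\mathbb Ef(S)\ge\Phi(x)$.

**Repair.** Scarce resources are never overloaded. The load of any other resource $\rho$ is a sum of independent Bernoulli variables, with mean at most its capacity $C_\rho$. So its relative excess $Z_\rho=\max\{0,\mathrm{load}/C_\rho-1\}$ has $\mathbb EZ_\rho^2\le1/C_\rho$. For $Z=\sum_\rho Z_\rho$,
$$\sqrt{\mathbb EZ^2}\le\sum_{\rho\text{ not scarce}}C_\rho^{-1/2}=O\Big(\frac{\log N}N\Big).$$
Indeed, every term is at most $N^{-2}$. By (1), all but $O(N\log N)$ of them are dominated by a geometric series with first term $N^{-2}$ and ratio $(1+\delta)^{-1/2}$.

Each overloaded resource independently keeps a uniformly random set of $C_\rho$ of the options using it. The options kept by all their resources form a feasible selection $S'$. Given $S$, each option survives with probability at least $(1+Z)^{-2}$. Lemma 1 and $f(S')\le f^*$ give
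$$f(S)\le(1+Z)^2\,\mathbb E[f(S')\mid S]\le\mathbb E[f(S')\mid S]+(2Z+Z^2)f^*.$$
Hence $\mathbb Ef(S')\ge(\alpha-O(N^{-1}\log N))f^*$.

Keep the best selection over all guesses, evaluating $f$ to within $\delta f^*$, and convert it by Lemma 2. A large enough $N$, depending only on $\epsilon$, gives the theorem. □
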